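# Learning a tall matrix game costs 1/e per entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent repeatedly plays an unknown $m\times k$ zero-sum game, observing the opponent's action and one payoff per round. If payoffs are noiseless, its regret relative to the value of the game can be kept bounded forever. We ask for the smallest such bound. UCB guarantees $mk$, and we show that it can pay almost all of this. For win–lose games with $k^{10}\le m\le e^{o(k)}$ the answer is $(1/e+o(1))\,mk$. Here the opponent may know the game and the agent's mixed strategy in every round, but does not see the sampled actions. The whole leading term is the cost of ruling out a higher value: an agent who is told the value pays $o(mk)$.

## 1 Zero-sum games with deterministic payoffs

Let $\mathcal A_q$ be the set of $m\times k$ matrices with entries in $\{0,1/q,\dots,1\}$, where $k\ge2$. The case $q=1$ consists of the *win–lose* games. The agent chooses a column, the opponent chooses a row, and the agent receives the corresponding entry. Writing $A_i$ for row $i$ and $\Delta_k$ for the probability simplex, the value of the game is
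$$V_A^\star=\max_{x\in\Delta_k}\min_i A_ix .$$

### 1.1 Learning the matrix by playing

We use the model of O'Donoghue, Lattimore and Osband (2021) with the noise removed. An algorithm maps the history $(i_s,j_s,r_s)_{s<t}$ to a strategy $x_t\in\Delta_k$. The opponent, knowing $A$, the history and $x_t$, selects a row $i_t$. Then $j_t$ is drawn from $x_t$, and the agent observes $i_t$ and $r_t=A_{i_tj_t}$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T(V_A^\star-r_t),$$
and the *total regret* is $\sup_T\mathcal R(T)$. We write $\mathbb E^t$ for expectation given the history and $i_t$.

Call an opponent *blind* if $i_t$ is a function of $A$, the strategies $x_1,\dots,x_t$ and private randomness. Both opponents in the robust bandit experiments of O'Donoghue et al., nature and the best responder, are blind. Let $\mathcal L(m,k,q)$ be the least total regret that an algorithm can guarantee on $\mathcal A_q$ against all blind opponents.

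### 1.2 Main results

If $k\to\infty$, $k^{10}\le m\le e^{o(k)}$ and $\log q=O(\log m)$, then
$$\boxed{\ \mathcal L(m,k,q)=\big(1/e+o(1)\big)\,mk.\ }$$
The upper bound is Theorem 3 and the lower bound is Theorem 4. For a polynomially large $q$, UCB is worse by a factor of $e$ (Proposition 1). If the value is known, total regret $\tilde O(k^{9/4}m^{3/4})$ is achievable against every opponent (Theorem 1).

To see where the constant comes from, suppose that a few columns secure $v$, the others pay zero, and the opponent plays uniformly. After $\tau m$ pulls of a column, a fraction $e^{-\tau}$ of its entries are unseen, and all of these might be wins. Bringing that fraction down to $v$ costs $mv\log(1/v)$, whose maximum is $m/e$. The main work is to show that no game, and no changing pattern of rows, is more expensive than this.

The restriction to blind opponents is used once, in Theorem 2. Against opponents who see the sampled actions, we prove only that the constant lies between $1/e$ and $1$.

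## 2 Exploration over an unbounded horizon

Let $U^t$ be the matrix that agrees with $A$ on the entries seen before round $t$ and equals $1$ elsewhere. It dominates $A$ and decreases with $t$. Every run of a subroutine below starts with its own all-ones matrix, and an entry is *new* if that run has not yet seen it. Constants in $O(\cdot)$ are universal.

### 2.1 Upper confidence bound

Without noise, UCB plays a maximin strategy of $U^t$. The quantity
$$\hat r_t=U^t_{i_t}x_t-(U^t_{i_tj_t}-r_t)\tag{1}$$
has the same conditional mean as $r_t$. Its first term is at least $V^\star_A$, and its second vanishes unless the entry is new. Hence, on every sample path,
$$\sum_{t\le T}(V_A^\star-\hat r_t)\le mk.\tag{2}$$
This is the optimism argument of O'Donoghue et al. It cannot be improved for UCB.

**Proposition 1.** *Let $m,k\ge3$ and $q=4(mk)^7$. There are a game in $\mathcal A_q$ and a fixed sequence of rows on which UCB, with any tie-breaking, has total regret at least $(m-2)(k-2)-O(1)$.*

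*Proof.* Set $b=1/(mk)$, $\beta=b^7$ and $a_i=1/4+i/(4m)$. Number the rows from $0$. Row $0$ is $(b+2\beta,b+\beta,b,\dots,b)$. Row $i\ge1$ has first entry $b(1-a_i)$ and all other entries $b(2-a_i)$. Column 2 shows that $V_A^\star\ge b$.

The opponent plays row 1 for $k$ rounds, then rows $0,2,3,\dots,m-1$ for $(mk)^5$ rounds each. In the first $k$ rounds UCB tries each column once and earns at most $2$. While row 0 has an unseen entry, the optimistic value is at least $5b/4$: use an unseen column $j\ge2$, or otherwise $(1/4,3/4,0,\dots)$. So UCB puts mass at least $b/4-2\beta\ge b/8$ on the unseen entries of row 0.

Now suppose row $i\ge2$ is being played and all earlier rows are known. Put $u=1-x_1$, $p=\sum_{j\ge3}x_j$ and $d=1-A_{i2}\ge1-2b$, and define
$$f_0=\beta(2-u-p),\qquad f_1=b(u-a_{i-1}),\qquad f_2=b(u-a_i)+dp.$$
Rows $0$ and $i-1$ pay $b+f_0$ and $b+f_1$.

While one of the first two entries of row $i$ is unseen, UCB plays the unique maximizer of $\min(f_0,f_1)$. Indeed, this point has $p=0$ and $u\in[1/4,3/4]$, so the unseen entry makes row $i$ slack.

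Once both are seen, $U_i^tx\le b+f_2$, with equality exactly when the mass $p$ lies on unseen entries. The positive combination $f_0+(\beta/b-\beta/d)f_1+(\beta/d)f_2$ is constant, and the three functions coincide at a feasible point with $p=b/(4md)$. So, while any entry remains unseen, every maximin strategy makes all three constraints tight. Each such round reveals an entry with probability $p$ and has mean payoff at most $b+2\beta-dp$. The other rounds with row $i$, and those with row 0, have mean payoff at most $b+2\beta$.

Until a row is complete, each round reveals an entry with probability at least $b/(4m)$. All rows are therefore completed on schedule except with probability $mk\exp(-(mk)^3/4)$. Since $T\le(mk)^6$, the regret is at least $(1-2b)(m-2)(k-2)-2\beta T-O(1)$. ∎

### 2.2 Playing for a target

Our basic subroutine tries to earn a target $v$ per round. It mixes all strategies that might still guarantee $v$, scaling down those whose payoffs the mixture would estimate poorly.

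Only finitely many strategies are needed. Let $D=((k+1)q)^{k+1}$, and let $\Theta$ be the set of points of $\Delta_k$ whose coordinates have a common denominator at most $D$. By Cramer's rule at a vertex of the maximin linear program, every $A\in\mathcal A_q$ has a maximin strategy $\theta^\star\in\Theta$. Its value lies in the set $\mathcal V$ of fractions in $[0,1]$ with denominator at most $D^2$. Distinct elements of $\mathcal V$ differ by at least $\delta=D^{-4}$.

Let $N$ be the least power of two with $N\ge4mk/\delta$, so that $|\Theta|\le N^k$. Set
$$L=3k\log N,\qquad \varepsilon=\Big(\frac{L^5}{mk}\Big)^{1/4},\qquad n=\lceil\sqrt{mkL}\,\rceil,\qquad \kappa=\frac k{1-\varepsilon}.$$
Then $\varepsilon=O\big((k^9\log^5(mkq)/m)^{1/4}\big)$, which tends to zero in the range of Section 1.2. Assume from now on that $\varepsilon\le1/2$. Using $\sqrt{mk/L}=L^2/\varepsilon^2$, we have
$$B:=1+\frac{3mk}n+\frac L\varepsilon=O\Big(\frac{L^2}{\varepsilon^2}\Big),\qquad
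R:=n+\frac{\kappa nL}\varepsilon+4\kappa B\sqrt{nL}=O\Big(\frac{\varepsilon mk}{\log N}\Big).\tag{3}$$

For $\theta\in\Delta_k$ and $x\in\mathbb R_+^k$, define the weighted harmonic mean
$$H_\theta(x)=\Big(\sum_{j:\theta_j>0}\frac{\theta_j}{x_j}\Big)^{-1}=\min_\pi\sum_{j:\theta_j>0}\frac{\pi_j^2x_j}{\theta_j},$$
where $\pi$ ranges over distributions on the support of $\theta$. The second expression shows that $H_\theta$ is continuous, nondecreasing, homogeneous, concave and superadditive. It also gives $\theta_jH_\theta(x)\le x_j$ and $H_\theta(x)\le\theta^\top x$.

The *surviving* strategies in round $t$ are
$$\Theta_t=\{\theta\in\Theta:U_i^t\theta\ge v\text{ for all }i\}.$$
Fix a distribution $\mu$ on $\Theta$ and a tolerance $\gamma\in[0,1]$. Let $X_t$ be the set of $x\in\Delta_k$ for which there is a function $c:\Theta\to\mathbb R_+$, vanishing off $\Theta_t$, with
$$c(\theta)\le\kappa H_\theta(x),\qquad \sum_\theta\mu(\theta)c(\theta)\theta\le x,\qquad \sum_\theta\mu(\theta)c(\theta)\ge1-\gamma.\tag{4}$$
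The middle inequality is coordinatewise, and is an equality if $\gamma=0$. The set $X_t$ is compact and convex. If $\mu(\Theta_t)\ge1-\varepsilon$, then Lemma 1 below, applied to $\mu(\cdot\mid\Theta_t)$, gives a solution $x$ of (4) with $\gamma=0$. It follows that
$$X_t\supseteq(1-\gamma)x+\gamma\Delta_k.\tag{5}$$

> **Algorithm 1: Target$(v,\gamma)$.** Start with weights $w\equiv1$ on $\Theta$ and repeat the following epoch.
>
> 1. Set the weight of every non-survivor to zero. If no strategy survives, stop and report that $v$ is *refuted*. Otherwise fix $\mu\propto w$.
> 2. In each round play some $x_t\in X_t$, with $c_t$ as in (4), and compute
> $$z_t(\theta)=c_t(\theta)\Big[v-U^t_{i_t}\theta+(U^t_{i_tj_t}-r_t)\frac{\theta_{j_t}}{x_{t,j_t}}\Big].$$
> Continue until the epoch has seen $n$ new entries or $\mu(\Theta_{t+1})<1-\varepsilon$.
> 3. Let $f(\theta)$ be the positive part of the sum of $z_t(\theta)$ over the epoch. Multiply $w(\theta)$ by $1-\varepsilon f(\theta)/(\kappa n)$.

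Put $z_t=\sum_\theta\mu(\theta)z_t(\theta)$, and call $S_t=\sum_{s\le t}z_s$ the *deficit* of the run. Since $c_t$ is supported on survivors, (4) gives
$$z_t(\theta)\le\kappa\,\mathbf 1\{\text{new entry}\},\qquad z_t\le\mathbf 1\{\text{new entry}\},\qquad \mathbb E^tz_t(\theta)=c_t(\theta)(v-A_{i_t}\theta).\tag{6}$$
In particular, $S_t\le mk$ always.

During a run we set $\hat r_t=v-z_t$. For $\gamma=0$ this agrees with (1). For $\gamma>0$ and $v\in[0,1]$ it satisfies $|\mathbb E^t(\hat r_t-r_t)|\le\gamma$.

**Theorem 1.** *Against any opponent, Algorithm 1 plays at most $B$ epochs. With probability at least $1-N^{-2}$, for all $t$ and all $\theta\in\Theta_t$,*
$$S_t\le R+\frac{\kappa}{1-\varepsilon}\sum_{s<t}H_\theta(x_s)\,(v-A_{i_s}\theta)^+.\tag{7}$$
*If $v\le V_A^\star$, the target is never refuted, and on this event $S_t\le R$ for all $t$. In particular, Target$(V_A^\star,0)$ has total regret at most $R+1$.*

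*Proof.* Let $W$ be the total weight, initially $|\Theta|\le e^L$. By (6), $0\le f\le\kappa n$. A survivor $\theta$ therefore satisfies
$$\log w(\theta)\ge-\frac{\varepsilon}{(1-\varepsilon)\kappa n}\sum f(\theta)\ge-\frac{2\varepsilon mk}n,\tag{8}$$
where the sum is over completed epochs. At most $mk/n$ epochs see $n$ new entries. Every other completed epoch multiplies $W$ by at most $1-\varepsilon$ once non-survivors are removed. By (8), there are at most $L/\varepsilon+2mk/n$ of these while a survivor remains. This proves the bound $B$.

An epoch with deficit $S$ has $\sum_\theta\mu(\theta)f(\theta)\ge S$, so it multiplies $W$ by at most $\exp(-\varepsilon S/(\kappa n))$. The current epoch has deficit at most $n$. Comparing with (8), we obtain for $\theta\in\Theta_t$
$$S_t\le n+\frac{\kappa nL}\varepsilon+\frac1{1-\varepsilon}\sum f(\theta).\tag{9}$$

It remains to bound $f$. Fix $\theta$ and an epoch, and let
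$$Y_s=\frac{c_s(\theta)\,(U^s_{i_sj_s}-r_s)\,\theta_{j_s}}{\kappa\, x_{s,j_s}}\in[0,1].$$
For $\lambda=\sqrt{L/n}$, the process $\exp\big(\lambda\sum Y_s-(e^\lambda-1)\sum\mathbb E^sY_s\big)$ is a supermartingale during the epoch. By Ville's inequality it stays below $e^L$ with probability at least $1-e^{-L}$. Since $\lambda/(e^\lambda-1)\ge1-\lambda$ and $\sum Y_s\le n$, this implies
$$\sum(Y_s-\mathbb E^sY_s)\le\lambda n+L/\lambda=2\sqrt{nL}.$$
By (4) and (6),
$$f(\theta)\le\kappa\sum_{s\in\text{epoch}}H_\theta(x_s)(v-A_{i_s}\theta)^++2\kappa\sqrt{nL}.$$
Every epoch ends at a new entry, so there are at most $N$ epochs. A union bound over epochs and $\Theta$ has failure probability at most $N^{k+1}e^{-L}\le N^{-2}$. Substituting in (9) proves (7).

If $v\le V_A^\star$, then $\theta^\star$ always survives and makes the sum in (7) vanish. The failure event contributes at most $mk/N^2\le1$ to the regret. ∎

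The existence of the mixture is a form of matrix scaling (Sinkhorn, 1964).

**Lemma 1.** *For every distribution $\nu$ on a finite subset of $\Delta_k$, there are $x\in\Delta_k$ and $0\le c(\theta)\le kH_\theta(x)$ with $x=\sum_\theta\nu(\theta)c(\theta)\theta$.*

*Proof.* First suppose that every $\theta$ has positive coordinates, and consider
$$\frac1k\sum_j\log x_j-\sum_\theta\nu(\theta)\log H_\theta(x).$$
On the interior of $\Delta_k$ this is at least $-\frac1k\log\min_jx_j$ minus a constant, so it attains its minimum. It is invariant under rescaling $x$, so its full gradient vanishes there. This says that $x_j=\sum_\theta\nu(\theta)kH_\theta(x)\theta_j$.

In general, apply this case to the vectors $(1-a)\theta+(a/k)\mathbf 1$. The resulting coefficients are at most $kH_\theta(x)/(1-a)$. Take a convergent subsequence as $a\to0$. ∎

### 2.3 The cost of refuting a target

We now bound the deficit when the target may exceed the value. We need the agent's mixed strategies to reveal little about its draws, so we change them rarely.

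The *lazy* version of Algorithm 1 uses $\gamma=1/N$ and runs for at most $N$ rounds. It chooses a strategy only at the start of an epoch, or when its current strategy has left $X_t$. It then picks a point of
$$(1-1/k)\,\mathrm{centroid}(X_t)+(1/k)X_t$$
whose coordinates are multiples of $1/(k^2N)$. Such a point exists. By (5), this set contains $b+\Delta_k/(kN)$ for some vector $b\ge0$. Round $b$ up to the grid and put the remaining mass on one coordinate.

**Theorem 2.** *For every target $v\in[0,1]$ and every blind opponent, with probability at least $1-2N^{-2}$ the lazy algorithm has $S_t\le(1/e+O(\varepsilon))mk$ throughout its run. This holds conditionally on any play preceding the run.*

*Proof.* We first count the changes of strategy. We use the theorem of Grünbaum (1960): a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.

The chosen point is the centroid of a set $(1-1/k)X_t+x'/k$ with $x'\in X_t$. This set lies in $X_t$ and has at least $1/e$ of its $(k-1)$-dimensional volume. Within an epoch the sets $X_t$ decrease. When the chosen point leaves, a separating hyperplane shows that the volume has been multiplied by at most $1-e^{-2}$. By (5), the volume relative to $\Delta_k$ is always at least $N^{-(k-1)}$. So there are $O(L)$ choices per epoch and $O(LB)$ in total.

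Each choice is specified by a time and a grid point, which take $O(L)$ bits. Hence the sequence $(x_s)_{s<t}$ always belongs to a fixed family of $\exp(O(L^2B))$ sequences.

Condition on the preceding play and on the opponent's private randomness. As the opponent is blind, each sequence in the family determines the rows $(i_s)_{s<t}$. Generate the columns from independent uniform variables, one per round, so that the draws are defined for all sequences at once.

Fix a sequence and a strategy $\theta\in\Theta$, and put
$$F_i=\Big(\sum_{s<t:\,i_s=i}H_\theta(x_s)\Big)\sum_j\theta_j\mathbf 1\{(i,j)\text{ is unseen before round }t\}.$$
Different rows use different rounds, so the $F_i$ are independent. Lemma 2 below and Markov's inequality give, for $Z>0$,
$$\mathbb P\Big(\sum_iF_i>\frac m{e(1-\varepsilon)}+\frac Z\varepsilon\Big)\le e^{-Z}.$$
Choose $Z=O(L^2B)$ so that a union bound over the family and $\Theta$ has failure probability at most $N^{-2}$. By (3),
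$$Z/\varepsilon=O(L^4/\varepsilon^3)=O(\varepsilon mk/L)=O(\varepsilon m).$$
Outside the failure event, the realized sequence thus has $\sum_iF_i\le(1/e+O(\varepsilon))m$ for every $t$ and $\theta$.

Finally, a survivor $\theta\in\Theta_t$ satisfies
$$(v-A_i\theta)^+\le(U_i^t-A_i)\theta\le\sum_j\theta_j\mathbf 1\{(i,j)\text{ is unseen before round }t\}.$$
The sum in (7) is therefore at most $\sum_iF_i$, and Theorem 1 completes the proof. ∎

**Lemma 2.** *Draw one column independently from each of finitely many fixed distributions $x_s$. For $\theta\in\Delta_k$, let*
$$F=\Big(\sum_sH_\theta(x_s)\Big)\sum_j\theta_j\mathbf 1\{j\text{ is never drawn}\}.$$
*Then $\log\mathbb Ee^{\varepsilon F}\le\varepsilon/(e(1-\varepsilon))$.*

*Proof.* Let $\tau=\sum_sx_s$. Superadditivity gives $\sum_sH_\theta(x_s)\le H_\theta(\tau)$, so we may assume $H_\theta(\tau)>0$. Then $\pi_j=H_\theta(\tau)\theta_j/\tau_j$ is a distribution on the support of $\theta$, and
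$$F\le\sum_j\pi_j\tau_j\mathbf 1\{j\text{ is never drawn}\}.$$
Column $j$ is never drawn with probability at most $e^{-\tau_j}$. By convexity,
$$\mathbb Ee^{\varepsilon F}\le1+\sum_j\pi_je^{-\tau_j}(e^{\varepsilon\tau_j}-1)\le1+\varepsilon\max_{y\ge0}ye^{-(1-\varepsilon)y}=1+\frac\varepsilon{e(1-\varepsilon)}.\qquad∎$$

### 2.4 Playing without knowing the value

We can afford only one expensive refutation. We therefore first find a target that is very likely to be at least $V_A^\star$, and then make certain of it. The second step is needed because even a tiny chance of aiming too low gives unbounded total regret.

> **Algorithm 2.**
>
> 1. Set $u=1$. For $a=0,\dots,\log_2N-1$, in rounds $2^a\le t<2^{a+1}$, put $d_t=(R+1)2^{-a}$ and run a fresh copy of Target$(u-d_t,0)$. The run *fails* if it is refuted or its deficit exceeds $R$. After a failure, replace $u$ by $u-d_t$ and restart. Abandon the current run at the end of each block.
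> 2. Let $v$ be the largest element of $\mathcal V$ not exceeding $\max(u,0)$. Run the lazy algorithm with target $v+\delta$. If it lasts $N$ rounds without refutation, go to stage 4.
> 3. Run Target$(v,0)$ until it is refuted, possibly forever.
> 4. Run UCB forever.

If $v=1$, stage 2 ends immediately with a refutation.

**Theorem 3.** *For every $A\in\mathcal A_q$, Algorithm 2 has total regret at most $(1/e+O(\varepsilon))mk$ against every blind opponent, and at most $(1+O(\varepsilon))mk$ against every opponent.*

*Proof.* Let $G_T=\sum_{t\le T}(V_A^\star-\hat r_t)$. Only stage 2 has $\gamma>0$, so $\mathcal R(T)\le\mathbb EG_T+1$.

We begin with a bound that holds on every sample path. Stages 1 and 2 last at most $2N$ rounds, in which $\hat r_t\ge-1$. Stage 3 is entered only if $v+\delta$ has been refuted. In that case $V_A^\star<v+\delta$, and hence $V_A^\star\le v$. By (6) and (2), stages 3 and 4 then add at most $mk$ each. So $G_T\le5N$ for all $T$.

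There are at most $N+1$ runs of Algorithm 1. The failure events of Theorems 1 and 2 therefore contribute $O(1)$ to $\mathbb EG_T$, and we exclude them. A run in stage 1 can now fail only if its target exceeds $V_A^\star$. Thus $u\ge V_A^\star$ throughout.

Fix $T<N$, and let $u$ be the estimate after round $T$. Let $\mathcal F$ be the set of rounds up to $T$ in which a run failed, let $v_t$ be the target in round $t$, and put $h=\log_2N$. A failure in round $t$ lowers $u$ by $d_t$ relative to all $t$ targets used so far. Since $td_t\ge R+1$,
$$\sum_{t\le T}(u-v_t)=\sum_{t\le T}d_t-\sum_{t\in\mathcal F}td_t\le(h-|\mathcal F|)(R+1).$$
There have been at most $h+|\mathcal F|$ runs, each with deficit at most $R+1$. Adding their deficits gives
$$G_T\le R_1-T(u-V_A^\star),\qquad R_1:=2h(R+1)=O(\varepsilon mk).\tag{10}$$

At the end of stage 1 we have $V_A^\star\le v\le u$. There are two cases.

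If $V_A^\star<v$, then (10) gives $G_{N-1}\le R_1-(N-1)\delta\le R_1-3mk$. Each later stage adds at most $mk$, so $G_T\le R_1$ for all $T$.

If $V_A^\star=v$, then by Theorem 2 any initial part of stage 2 adds at most $(1/e+O(\varepsilon))mk$ against a blind opponent. Against any opponent it adds at most $mk$. If the stage ends in refutation, stage 3 lasts forever and adds at most $R$. Otherwise stage 2 as a whole adds at most $mk-N\delta\le-3mk$, which pays for UCB. ∎

## 3 A matching lower bound

Two points separate the calculation in Section 1.2 from a proof. The agent might dismiss columns more cheaply by examining a few well-chosen rows. It might also offset the risk of stopping early by exploiting the opponent in other games. A cyclic block of columns prevents the first, and an opponent who monitors the mixed strategies prevents the second.

**Theorem 4.** *Let $m,k\to\infty$ with $\log m=o(k)$. For all $T$ sufficiently large in terms of $m$ and $k$, every algorithm, even one that knows $T$, has $\mathcal R(T)\ge(1/e-o(1))mk$ on some win–lose game against some blind opponent.*

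*Proof.* Fix $\alpha\in(0,1/10)$ and a prime $p\ge\alpha^{-3}$. Put $a=\lfloor(1/e-2\alpha)p\rfloor$ and $v=a/p\ge1/e-3\alpha$. We may assume that $p$ divides $m$, by filling fewer than $p$ unused rows with ones. We may also assume that the algorithm has $\mathcal R(T)\le mk$ on every win–lose game against every blind opponent.

The game $A$ has $p$ *safe* columns and $K=k-p$ *risky* ones. Row $i$ has ones in the safe columns $i,\dots,i+a-1$ modulo $p$, and zeros everywhere else. Its value is $v$. Against independent uniform rows, the regret is $v\,\mathbb En_T$, where $n_T$ counts the pulls of risky columns. Let $A'$ be the random matrix obtained from $A$ by changing every risky entry still unseen after round $T$ to $1$.

*Few pulls leave a higher value possible.* Draw in advance, for each risky column, the independent uniform rows met on its successive pulls. Let $I_{ij}$ indicate that row $i$ is absent from the first $m$ draws for column $j$. For large $m$, we have $\mathbb EI_{ij}=(1-1/m)^m\ge v+\alpha$. These indicators are negatively associated, so their sums satisfy Hoeffding's inequality (Dubhashi and Ranjan, 1998).

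Take a set $J$ of $\lceil\alpha K\rceil$ risky columns and a *transversal*, meaning one row from each residue class modulo $p$. The average of $I_{ij}$ over this rectangle is at most $v$ with probability at most $e^{-2\alpha^3pK}$. Since
$$2^Km^pe^{-2\alpha^3pK}\to0,$$
all such averages exceed $v$ with probability $1-o(1)$.

Suppose this holds and $n_T\le(1-\alpha)mK$. Then some such $J$ consists of columns pulled at most $m$ times. If $V^\star_{A'}\le v$, there is a distribution $y$ on rows against which every column of $A'$ pays at most $v$. The payoffs of the safe columns average to $v$, so they all equal $v$. Comparing consecutive safe columns shows that $y$ gives equal mass to the residues $i$ and $i+a$. As $p$ is prime, every residue has mass $1/p$.

Thus $y$ is a mixture of uniform distributions on transversals, and its average payoff over $J$ exceeds $v$. This is a contradiction. We have shown that
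$$\mathbb P\big(n_T\le(1-\alpha)mK\big)\le\mathbb P(V^\star_{A'}>v)+o(1).\tag{11}$$

*A higher value must be ruled out.* Let $Z_t$ be the total mass that $x_1,\dots,x_t$ place on risky columns, and let $M=(mk)^2$. Since $\mathbb EZ_T=\mathbb En_T\le mk/v$, we have $\mathbb P(Z_T>M)=o(1)$.

Fix a possible realization $C$ of $A'$ with $V_C^\star>v$, so that $V_C^\star\ge v+\delta$. In the game $C$, let the opponent play uniformly while $Z_t\le M$, and play a minimax strategy afterwards. This opponent is blind. In a uniform round, the agent's mean payoff is at most $v$ plus its risky mass. In a minimax round it is at most $V_C^\star$. Hence
$$mk\ge\delta T\,\mathbb P_C(Z_T\le M)-M.$$
Every history with $A'=C$ and $Z_T\le M$ has the same probability in the two games. Summing over the at most $2^{mk}$ choices of $C$ gives
$$\mathbb P(V^\star_{A'}>v,\ Z_T\le M)\le\frac{2^{mk}(mk+M)}{\delta T},$$
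which is $o(1)$ for large enough $T$.

By (11), the regret on $A$ is at least $(1-o(1))(1/e-3\alpha)(1-\alpha)mk$. Since $\alpha$ was arbitrary, the theorem follows. ∎

## 4 Noisy games and bandit algorithms

Earlier work on this model concerns the growth of regret with $T$ under random payoffs. Shimkin and Shwartz (1995, 1996) developed asymptotically efficient strategies for parametric families of games. O'Donoghue et al. (2021) proved a bound of $\tilde O(\sqrt{mkT})$ for UCB. Maiti, Jamieson and Ratliff (arXiv:2306.13233) showed that UCB can have regret $\Omega(\sqrt T)$ on a fixed $2\times2$ game, and achieved polylogarithmic regret for that size. Ito, Luo, Maiti, Tsuchiya and Wu (arXiv:2602.06348) obtained logarithmic regret relative to the pure maximin value. Zhang (arXiv:2609.34812) obtained regret $C(A)\log^2T$ in every game.

These bounds do not determine the total regret without noise. The best previous guarantee that we know is (2), the optimistic charge of one unit per entry. The same charge appears in Zhang's treatment of rarely observed entries.

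Several of our tools are borrowed. The update in Algorithm 1 follows Exp4 (Auer, Cesa-Bianchi, Freund and Schapire, 2002), with matrix scaling added to keep the importance weights bounded. When every $x_s$ equals $\theta$, Lemma 2 is an exponential version of the bound $k/(et)$ on the expected missing mass after $t$ draws (Berend and Kontorovich, 2012). The harmonic mean is what extends it to changing distributions.

The union bound over short descriptions in Theorem 2 is familiar from adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015). The change of measure in Theorem 4 is in the spirit of Lai and Robbins (1985). The benefit of knowing the value parallels that of knowing the best mean in a stochastic bandit (Bubeck, Perchet and Rigollet, 2013).

## 5 Conclusion

In a tall game with deterministic payoffs, the lifetime cost of not knowing the matrix is $1/e$ per entry against a blind opponent, while UCB can pay one unit per entry. Earning a known value is much cheaper. The leading term is spent making certain that nothing better is available.

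Our algorithm takes exponential time, and we have not optimized the exponent in $m\ge k^{10}$. The exact constants for square games, and for opponents who see the sampled actions, remain open. The latter can choose rows according to which entries are still unseen, which destroys the independence used in Theorem 2.
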